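# Mixed Integer Bilevel Optimization with a Perturbed *k*-optimal Follower: A Separator Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the hierarchy of bounds for mixed integer bilevel linear optimization in which a follower with $n$ binary variables only has to be $k$-optimal. We assume that the follower's constraints are sparse and of packing or covering type, and that their interaction graph has recursive separators of order $s^\gamma$ on $s$ vertices. We also assume that the nominal objective coefficients of the follower's variables are bounded and that the follower's objective is perturbed by independent Gaussian noise. The leader's feasible set is arbitrary, the two objectives may be unrelated, and the leader moves after seeing the noise.

For $\gamma\le 1/2$, which includes planar interaction graphs, a level $k$ independent of $n$ brings both the optimistic and the pessimistic value within $\varepsilon n$ of the bilevel optimum in expectation. For fixed accuracy and noise level, a single-level formulation of linear size gives a leader's decision of this quality against every follower of level at least $k$. The exponent $1/2$ is a sharp threshold. In the worst case over these instances, the required level is polynomial in the inverse accuracy and noise level for $\gamma<1/2$, doubly exponential for $\gamma=1/2$, and linear in $n$ for $\gamma>1/2$. For $\gamma>1/2$ and small constant noise, and for every $\gamma>0$ without noise, approximating the optimum within $\varepsilon n$ is $\Sigma_2^p$-hard for some $\varepsilon>0$.

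## 1 Introduction

In a bilevel optimization problem, a leader commits to a decision and a follower reacts by solving a problem of their own. With an integer follower, the leader's problem is $\Sigma_2^p$-hard in general [7, 18], so an exact and compact mixed integer linear programming (MILP) formulation is not expected to exist. Shi, Prokopyev and Ralphs [23] proposed to require only that the follower's solution cannot be improved by changing $k$ variables. Each fixed $k$ gives a compact MILP and a valid bound, and in their experiments the bounds approached the optimum quickly.

This raises the question of when a level independent of the instance size is accurate. The difficulty is that the bound is measured in the *leader's* objective. Two solutions that are almost equally good for the follower can be very different for the leader, and the leader can search exponentially many decisions for such a pair. We answer the question for sparse packing and covering followers in the setting of smoothed analysis [24].

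### 1.1 Formal Setting

We consider the problem

$$\eta^*=\max\Big\{\alpha^1x+\alpha y:\ x\in\mathcal X,\ y\in\arg\max\{\beta\bar y:\bar y\in\mathcal S(x)\}\Big\},\tag{BP}$$

where $\mathcal S(x)=\{y\in\{0,1\}^n: Ax+Gy\le d\}$. Decisions $x$ with $\mathcal S(x)=\emptyset$ are removed from $\mathcal X$. Except in Section 4, $\mathcal X$ is any nonempty bounded set, and maxima over it are read as suprema. Nothing is assumed about $A$, $d$ or $\alpha^1$.

A row of $G$ with at most one nonzero entry is a *bound row*. The *interaction graph* $H$ has vertex set $\{1,\dots,n\}$, and two variables are adjacent if they appear in a common row of $G$.

**Definition 1.** *A graph on $s$ vertices is $(b,\gamma)$-separable if $s\le1$, or if deleting at most $bs^\gamma$ vertices leaves two parts with no edge between them, each $(b,\gamma)$-separable and each with at most $2s/3$ vertices.*

Our results use the following assumptions.

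**Assumption 1.** *Every row and column of $G$ has at most $\Delta$ nonzero entries. In each column, the nonzero entries outside the bound rows have the same sign.*

**Assumption 2.** *The graph $H$ is $(b,\gamma)$-separable, where $0<\gamma<1$.*

**Assumption 3.** *The coefficients $\beta_j$ are independent Gaussians with means $\bar\beta_j\in[-1,1]$ and standard deviations $\sigma_j$. Moreover, $|\alpha_j|\le1$ and $\sigma|\alpha_j|\le\sigma_j\le1$ for some $\sigma\in(0,1]$.*

Assumption 1 allows packing constraints, covering constraints, and interdiction constraints $x_j+y_j\le1$. Assumption 2 holds with $\gamma=1/2$ for planar graphs [19] and for graphs excluding a fixed minor [2]. It holds with every $\gamma>0$ for graphs of bounded treewidth. Independent set, matching, vertex cover and dominating set followers on planar graphs of bounded degree satisfy both assumptions with $\gamma=1/2$.

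The main case of Assumption 3 is $\sigma_j=\sigma$ for all $j$, but variables that do not affect the leader's objective need no noise. All other data are fixed before $\beta$ is drawn, and both players know $\beta$.

**Additional notation.** For a set $\Lambda$ of variables, $y_\Lambda$ is the restriction of $y$ to $\Lambda$. The set $\partial\Lambda$ consists of both endpoints of every edge of $H$ that leaves $\Lambda$. In Sections 3 and 4, constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\Delta$, $b$ and $\gamma$.

### 1.2 Related Work

The $k$-optimal hierarchy was introduced in [23], where level 2 is shown to be exact for matroid followers. Its pessimistic version leads there to a max-min problem, whose solution is left for future research. Battista and Ralphs [4] extend the hierarchy to mixed integer followers and relate it to intersection cuts. Neither paper bounds the error of a fixed level when that level is not exact. Additive guarantees based on proximity are given in [22], and bilevel independent set is shown to be $\Sigma_2^p$-hard in [20].

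Local search is known to give approximation schemes on graphs with small separators [8, 14, 21]. These results control $\beta y$, so they are informative for (BP) in the zero-sum case, but not for general $\alpha$. Smoothed analysis of single-level binary problems was developed in [5].

The closest work is in statistical physics. Imry and Ma [17] predicted, and Aizenman and Wehr [1] proved, that a random field prevents the coexistence of phases in two dimensions. In three dimensions, phases can coexist [16]. Chatterjee [9] proved a rate for the planar Ising model, and the hard-core model is treated in [3]. For a fixed spin system on $\mathbb Z^2$, Dario, Harel and Peled [10, Theorem 2] show that boundary conditions change a weighted average over a box of side $L$ by $O((\log\log L)^{-1/8})$ with high probability.

We borrow two ideas from these papers: comparing a shift of the noise in a region with the cost of its boundary, and trying regions of many sizes. Their results concern one system fixed before the noise is drawn, which corresponds to a leader with a single decision. The new ingredient here is a coupling of two copies of the noise that serves all decisions of the leader at once.

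### 1.3 Overview

Section 2 defines the two hierarchies and summarizes the results. Section 3 proves convergence for $\gamma\le1/2$. Section 4 gives single-level formulations. Section 5 proves the lower bounds and the hardness results, and Section 6 discusses what remains open.

## 2 Bilevel Optimization With a Perturbed *k*-optimal Follower

**Definition 2** ([23])**.** *A solution $y\in\mathcal S(x)$ is $k$-optimal if $\beta y\ge\beta\bar y$ for all $\bar y\in\mathcal S(x)$ with $\|\bar y-y\|_1\le k$. The set of these solutions is $\mathcal R_k(x)$.*

The optimistic and pessimistic values at level $k$ are

$$\eta_k=\max_{x\in\mathcal X}\ \max_{y\in\mathcal R_k(x)}(\alpha^1x+\alpha y),\qquad \pi_k=\max_{x\in\mathcal X}\ \min_{y\in\mathcal R_k(x)}(\alpha^1x+\alpha y).$$

Since $\mathcal R_k(x)$ shrinks as $k$ grows,

$$\pi_0\le\pi_1\le\dots\le\pi_n\le\eta^*=\eta_n\le\dots\le\eta_1\le\eta_0 .$$

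Thus $\eta_k-\pi_k$ bounds the errors of both hierarchies. It also bounds what the leader loses by knowing only that the follower's level is at least $k$.

Neither the noise nor the sign condition can be dropped, even when $H$ is a path and the leader has no decision.

**Example 1.** *Let the follower choose a maximum independent set in a path with vertices $1,\dots,n$, where $n$ is odd and $\beta=\mathbf 1$. Let $\alpha_j=(-1)^j$. The set of odd vertices is the only solution that is better than the set of even vertices. Hence the latter is $k$-optimal for all $k<n$, and $\eta_k-\eta^*=n$, although the follower loses only one unit.* ■

**Example 2.** *Let the constraints be $y_j=y_{j+1}$ for all $j<n$, and let $\alpha=\mathbf 1$, $\bar\beta=\mathbf 0$ and $\sigma_j=\sigma$. Then $\eta_k=n$ for all $k<n$, while $\mathbb E\eta^*=n/2$.* ■

Table 1 summarizes Theorems 1 and 3. The sufficient levels hold for all $\Delta$ and $b$. The necessary levels hold for suitable constants $\Delta$, $b$ and $c>0$, and for all sufficiently small $\varepsilon$.

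**Table 1.** The level $k$ that guarantees $\mathbb E[\eta_k-\pi_k]\le\varepsilon n$ under Assumptions 1–3.

| Separator exponent | Sufficient | Necessary in the worst case |
|---|---|---|
| $\gamma<1/2$ | $(C/(\varepsilon^2\sigma))^{2/(1-2\gamma)}$ | $(c/(\varepsilon\sigma))^{2/(1-2\gamma)}$ |
| $\gamma=1/2$ | $\exp\exp(C/(\varepsilon\sigma)^2)$ | $\exp\exp(c/(\varepsilon\sigma)^2)$ |
| $\gamma>1/2$ | $n$ | $cn$ |

Theorem 2 turns the first two rows into single-level formulations that also produce a good decision. Theorem 4 shows that, under a standard complexity assumption, no other compact MILP can extend the guarantee to the third row.

The threshold arises as follows. Adding $t\alpha$ to $\beta$ on a block of $s$ variables aligns the follower with the leader there, provided that $ts$ is much larger than the boundary cost $s^\gamma$. Gaussian noise conceals a shift of order $t=\sigma/\sqrt s$. These two scales meet at $\gamma=1/2$.

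## 3 Convergence of the Hierarchy

Throughout this section, Assumptions 1–3 hold. We enclose $\pi_k$ and $\eta_k$ between two bounds defined on blocks of variables, and then compare these bounds under two coupled objectives.

### 3.1 Block Bounds

Order the variables by applying Definition 1 recursively: list the first part, then the second part, and then the separator. Fix a power of two $r\le n$. Append fewer than $r$ dummy variables, with zero columns and zero objective coefficients, so that the total number $n'\le2n$ is a multiple of $r$. This changes neither $\eta_k$ nor $\pi_k$.

A *block* is an interval $\{(i-1)s+1,\dots,is\}$, where $s\le r$ is a power of two. Any two blocks are nested or disjoint.

**Lemma 1.** *For each block size $s$, we have $\sum_{|\Lambda|=s}|\partial\Lambda|\le Cns^{\gamma-1}$, where the sum is over blocks.*

*Proof.* Call the parts that arise in the recursion, including the whole vertex set, *pieces*. Every piece is an interval. Charge each edge to the smallest piece $P$ that contains both of its ends. One end lies in the separator of $P$, and $H$ has degree at most $\Delta^2$. So $P$ is charged at most $\Delta^2b|P|^\gamma$ edges.

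The pieces containing a given variable form a chain with geometrically decreasing sizes. Therefore

$$\sum_{|P|>s}|P|^\gamma=\sum_j\ \sum_{P\ni j,\ |P|>s}|P|^{\gamma-1}\le Cns^{\gamma-1}.$$

If an edge between two blocks of size $s$ is charged to a piece with $|P|\le s$, then $P$ contains the last variable of some such block. There are at most $2n/s$ last variables, and for each of them these pieces have $\sum|P|^\gamma\le Cs^\gamma$. So at most $Cns^{\gamma-1}$ edges join different blocks, and each contributes at most four to the sum. ■

For a block $\Lambda$, let $\mathcal S_\Lambda(x)$ be the set of $z\in\{0,1\}^\Lambda$ that satisfy every row whose support in $G$ is a nonempty subset of $\Lambda$. Put

$$\tau_\Lambda(\beta)=\sum_{j\in\partial\Lambda}|\beta_j|.$$

**Definition 3.** *The set $\mathcal Y_r(x,\beta)$ consists of all $y\in\{0,1\}^{n'}$ such that, for every block $\Lambda$,*

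$$y_\Lambda\in\mathcal S_\Lambda(x)\quad\text{and}\quad\beta_\Lambda(z-y_\Lambda)\le\tau_\Lambda(\beta)\ \text{ for all }z\in\mathcal S_\Lambda(x).\tag{1}$$

*The block bounds are*

$$U_r(\beta)=\max_{x\in\mathcal X}\ \max_{y\in\mathcal Y_r(x,\beta)}(\alpha^1x+\alpha y),\qquad L_r(\beta)=\max_{x\in\mathcal X}\ \min_{y\in\mathcal Y_r(x,\beta)}(\alpha^1x+\alpha y).$$

**Proposition 1.** *If $k\ge(\Delta^2+1)r$, then $\mathcal R_k(x)\subseteq\mathcal Y_r(x,\beta)$ for all $x$ and $\beta$. Consequently, $L_r\le\pi_k\le\eta^*\le\eta_k\le U_r$.*

*Proof.* After complementing variables, we may assume that all entries of $G$ outside the bound rows are nonnegative. Let $y\in\mathcal R_k(x)$, let $\Lambda$ be a block, and let $z\in\mathcal S_\Lambda(x)$. Clearly $y_\Lambda\in\mathcal S_\Lambda(x)$.

Let $y^0_j$ be the smallest value of $y_j$ that the bound rows allow at $x$. Define $\bar y$ to equal $y^0$ on $\partial\Lambda$, $z$ on $\Lambda\setminus\partial\Lambda$, and $y$ elsewhere. Then $\bar y$ satisfies the bound rows. Any other row is of one of three types:

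- It is supported in $\Lambda$, where $\bar y\le z$.
- It is supported outside $\Lambda$, where $\bar y\le y$.
- It meets both $\Lambda$ and its complement. Then it is supported in $\partial\Lambda$, where $\bar y=y^0\le y$.

Hence $\bar y\in\mathcal S(x)$. Since $\|\bar y-y\|_1\le|\Lambda\cup\partial\Lambda|\le k$, we obtain

$$0\ge\beta(\bar y-y)\ge\beta_\Lambda(z-y_\Lambda)-\tau_\Lambda(\beta).\qquad■$$

### 3.2 Comparing Two Objectives

**Definition 4.** *A shift coupling consists of two standard Gaussian vectors $\xi,\xi'\in\mathbb R^{n'}$ and a random family $\mathcal G$ of disjoint blocks, such that on each $\Lambda\in\mathcal G$ all coordinates of $\xi'-\xi$ equal one number $t_\Lambda>0$. We write $u(\mathcal G)$ for the number of variables not covered by $\mathcal G$.*

Given a shift coupling, draw independent Gaussians $\tilde\beta_j$ with mean $\bar\beta_j$ and variance $\sigma_j^2-\sigma^2\alpha_j^2$, independently of the coupling. Set

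$$\beta_j=\tilde\beta_j+\sigma\alpha_j\xi_j,\qquad\beta'_j=\tilde\beta_j+\sigma\alpha_j\xi'_j.$$

Both $\beta$ and $\beta'$ have the distribution in Assumption 3.

**Proposition 2.** *For every shift coupling, $\mathbb E[U_r-L_r]\le\mathbb EZ$, where*

$$Z=u(\mathcal G)+\sum_{\Lambda\in\mathcal G}\frac{\tau_\Lambda(\beta)+\tau_\Lambda(\beta')}{\sigma t_\Lambda}.$$

*Proof.* Take any $x\in\mathcal X$, $y\in\mathcal Y_r(x,\beta)$ and $y'\in\mathcal Y_r(x,\beta')$. For $\Lambda\in\mathcal G$, both $y_\Lambda$ and $y'_\Lambda$ lie in $\mathcal S_\Lambda(x)$. So (1) gives

$$\beta_\Lambda(y'_\Lambda-y_\Lambda)\le\tau_\Lambda(\beta),\qquad\beta'_\Lambda(y_\Lambda-y'_\Lambda)\le\tau_\Lambda(\beta').$$

Adding these inequalities and using $\beta'_\Lambda-\beta_\Lambda=\sigma t_\Lambda\alpha_\Lambda$, we get

$$\sigma t_\Lambda\,\alpha_\Lambda(y_\Lambda-y'_\Lambda)\le\tau_\Lambda(\beta)+\tau_\Lambda(\beta').$$

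Each uncovered variable contributes at most one to $\alpha(y-y')$, so $\alpha y\le\alpha y'+Z$. Since $Z$ does not depend on $x$, it follows that $U_r(\beta)\le L_r(\beta')+Z$. Finally, $\mathbb EL_r(\beta')=\mathbb EL_r(\beta)$. ■

In words, whatever a decision earns from the most favorable $k$-optimal follower under $\beta$, it nearly earns from the least favorable one under $\beta'$. No union bound over $\mathcal X$ is needed. It remains to cover most variables by blocks with large shifts.

### 3.3 A Reflection Coupling

For $\gamma<1/2$, small shifts on blocks of one size will suffice. For $\gamma=1/2$, the shift must be many standard deviations, which is unlikely on any given block. We therefore descend through the blocks until a large deviation appears, and then reflect it.

Fix $\kappa\ge1$, and let $\mu_\Lambda(\xi)$ be the average of $\xi$ over $\Lambda$. Call a block *low* if $\mu_\Lambda(\xi)\le-\kappa/\sqrt{|\Lambda|}$. Let $\mathcal G(\xi)$ be the family of inclusion-maximal low blocks, and define

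$$\xi'_j=\begin{cases}\xi_j-2\mu_\Lambda(\xi)&\text{if }j\in\Lambda\in\mathcal G(\xi),\\-\xi_j&\text{if }j\text{ is uncovered.}\end{cases}\tag{2}$$

**Lemma 2.** *If $\xi$ is standard Gaussian, then so is $\xi'$. Thus (2) is a shift coupling with $t_\Lambda\ge2\kappa/\sqrt{|\Lambda|}$.*

*Proof.* For a fixed family $\mathcal F$ of disjoint blocks, let $T_{\mathcal F}$ be the linear map given by (2) with $\mathcal F$ in place of $\mathcal G(\xi)$. It is an orthogonal involution.

Call a block *visible* if it is not strictly contained in a member of $\mathcal F$. A visible block is a union of members of $\mathcal F$ and uncovered variables, so $T_{\mathcal F}$ negates its average.

The set $E_{\mathcal F}=\{\xi:\mathcal G(\xi)=\mathcal F\}$ is described by the condition that the members of $\mathcal F$ are low and no other visible block is low. The vectors $T_{\mathcal F}\xi$ and $-\xi$ have the same visible averages, so $T_{\mathcal F}E_{\mathcal F}=-E_{\mathcal F}$. The sets $-E_{\mathcal F}$ partition $\mathbb R^{n'}$. Hence, for every Borel set $D$,

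$$\mathbb P(\xi'\in D)=\sum_{\mathcal F}\mathbb P(\xi\in E_{\mathcal F},\ T_{\mathcal F}\xi\in D)=\sum_{\mathcal F}\mathbb P\big(\xi\in(-E_{\mathcal F})\cap D\big)=\mathbb P(\xi\in D).\qquad■$$

**Lemma 3.** *Let $S=\log_2r$. Each variable is uncovered by $\mathcal G(\xi)$ with probability at most $2e^{-\kappa^2/2}+\exp(-Se^{-9\kappa^2}/2)$.*

*Proof.* Let $\Lambda_0\supset\dots\supset\Lambda_S$ be the blocks containing the variable, and put $g_i=\sqrt{|\Lambda_i|}\,\mu_{\Lambda_i}(\xi)$. Each $g_i$ is standard Gaussian, and

$$g_i=(g_{i-1}+\zeta_i)/\sqrt2.$$

Here $\zeta_i$ is the normalized difference of the sums of $\xi$ over the two halves of $\Lambda_{i-1}$. It is standard Gaussian and independent of $g_0,\dots,g_{i-1}$.

Call $i\in\{1,\dots,S\}$ a *trial* if $g_{i-1}\le\kappa$. By Markov's inequality, there are fewer than $S/2$ trials with probability at most $2e^{-\kappa^2/2}$. Given the past, a trial produces a low block with probability at least $\mathbb P(\zeta_i\le-3\kappa)\ge e^{-9\kappa^2}$. So the probability that the first $\lceil S/2\rceil$ trials exist and all fail is at most $\exp(-Se^{-9\kappa^2}/2)$. ■

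### 3.4 Rates of Convergence

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\gamma\le1/2$, and define*

$$\rho(k)=\begin{cases}\big(\sigma k^{1/2-\gamma}\big)^{-1/2}&\text{if }\gamma<1/2,\\[2pt]\big(\sigma\sqrt{\ln\ln k}\big)^{-1}&\text{if }\gamma=1/2.\end{cases}$$

*Then $\mathbb E[U_r-L_r]\le C\rho(r)\,n$ for every power of two $r$ with $4\le r\le n$, and*

$$\mathbb E[\eta_k-\pi_k]\le C\rho(k)\,n\qquad\text{for every }k\ge3.$$

*The constant $C$ depends only on $\Delta$, $b$ and $\gamma$.*

*Proof.* Both gaps are at most $n$, so we may assume that $r$ and $k$ exceed any fixed constant. Assumption 3 gives

$$\mathbb E\tau_\Lambda\le2|\partial\Lambda|,\qquad\operatorname{Var}\tau_\Lambda\le|\partial\Lambda|.\tag{3}$$

*The case $\gamma<1/2$.* Let $\delta=\rho(r)$. On each block $\Lambda$ of size $r$, write $\xi_\Lambda=\xi^\perp_\Lambda+g\mathbf 1/\sqrt r$. Here $g$ is standard Gaussian and independent of the component $\xi^\perp_\Lambda$ orthogonal to $\mathbf 1$.

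The total variation distance between $N(0,1)$ and $N(\delta,1)$ is at most $\delta/2$. So there is a standard Gaussian $g'$, independent of $\xi_\Lambda^\perp$, that equals $g+\delta$ with probability at least $1-\delta/2$. Put $\xi'_\Lambda=\xi^\perp_\Lambda+g'\mathbf 1/\sqrt r$, independently for different blocks.

Let $\mathcal G$ consist of the blocks on which $g'=g+\delta$. This is a shift coupling with $t_\Lambda=\delta/\sqrt r$. By (3) and Lemma 1,

$$\mathbb EZ\le\delta n+\frac{Cnr^{\gamma-1/2}}{\sigma\delta}=(C+1)\rho(r)\,n.$$

*The case $\gamma=1/2$.* Use the coupling (2) with $\kappa=\frac14\sqrt{\ln S}$. Then $Se^{-9\kappa^2}=S^{7/16}$, so Lemma 3 gives $\mathbb Eu(\mathcal G)\le Cn/\kappa$.

By symmetry, $p_s=\mathbb P(\Lambda\in\mathcal G)$ depends only on $s=|\Lambda|$. Each variable lies in at most one member of $\mathcal G$, so $\sum_sp_s\le1$.

The event $\Lambda\in\mathcal G$ is correlated with $\tau_\Lambda$, which we handle by truncation. The inequality $(v-a)_+\le v^2/(4a)$ for $a>0$, together with (3), gives $\mathbb E(\tau_\Lambda-3|\partial\Lambda|)_+\le1/4$. This holds for both $\beta$ and $\beta'$. Therefore

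$$\mathbb E\big[\mathbf 1_{\Lambda\in\mathcal G}\,(\tau_\Lambda(\beta)+\tau_\Lambda(\beta'))\big]\le6p_s|\partial\Lambda|+\tfrac12.$$

Summing over blocks, with $s$ ranging over powers of two, Lemma 1 yields

$$\mathbb EZ\le\frac{Cn}{\kappa}+\sum_s\frac{\sqrt s}{2\sigma\kappa}\Big(\frac{Cp_sn}{\sqrt s}+\frac ns\Big)=O\Big(\frac{n}{\sigma\kappa}\Big)=O(\rho(r)\,n).$$

In both cases, Proposition 2 proves the first claim.

For $k<n$, the second claim follows from Proposition 1, with $r$ the largest power of two such that $(\Delta^2+1)r\le k$. For $k\ge n$, we have $\eta_k=\pi_k$ almost surely. Indeed, if $\alpha y\ne\alpha y'$, then $y$ and $y'$ differ in a coordinate with $\sigma_j>0$, so $\beta y\ne\beta y'$ almost surely. ■

## 4 Single-Level Formulations

Theorem 1 concerns values. An optimal decision for $\eta_k$ may still rely on a favorable local optimum. The bound $L_r$ supplies a safe decision, and its inner minimization can be removed.

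**Theorem 2.** *Let Assumptions 1 and 2 hold, with the separators given, and let $r\le n$ be a power of two. Suppose that $\mathcal X$ is a bounded mixed integer linear set, that $A$, $G$ and $d$ are integral, and that the variables $x_i$ with nonzero columns in $A$ are integer.*

*(i) The bounds $L_r$ and $U_r$ are the optimal values of MILPs that add $2^{O(r)}n$ variables and constraints to the system $x\in\mathcal X$, $y\in\mathcal S(x)$. They can be constructed in $2^{O(r)}$ times polynomially many arithmetic operations.*

*(ii) An optimal solution $\hat x$ of the MILP for $L_r$ satisfies*

$$\alpha^1\hat x+\alpha y\ \ge\ \eta^*-(U_r-L_r)\qquad\text{for all }k\ge(\Delta^2+1)r\text{ and }y\in\mathcal R_k(\hat x).$$

*Proof.* Each condition (1) involves the coordinates of $y$ in one block only. So $\mathcal Y_r(x,\beta)$ is a product of sets $\mathcal Y_B(x)\subseteq\{0,1\}^B$ over the blocks $B$ of size $r$.

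Let $a^i$ and $g^i$ be the $i$th rows of $A$ and $G$. The set $\mathcal Y_B(x)$ depends on $x$ only through the residuals $d_i-a^ix$ of the at most $\Delta r$ rows with nonempty support in $B$. The at most $2^\Delta$ values of $g^iz$ cut the range of each residual into at most $2^\Delta+1$ integer intervals. On each interval, the set of $z$ satisfying row $i$ is constant.

A *pattern* $p$ selects one interval $[l_{ip},h_{ip}]$ for each of these rows. There are $2^{O(r)}$ patterns, and each determines $\mathcal Y_B$. Discard those for which $\mathcal Y_B$ is empty; by Proposition 1, they do not occur when $\mathcal S(x)\neq\emptyset$. For the others, compute $v_{Bp}=\min\{\alpha_Bz:z\in\mathcal Y_B\}$ by enumeration. Then

$$\begin{aligned}L_r=\max\ \ &\alpha^1x+\sum_B\sum_pv_{Bp}\lambda_{Bp}\\\text{s.t. }\ &x\in\mathcal X,\quad y\in\mathcal S(x),\quad\lambda\text{ binary},\\&\textstyle\sum_p\lambda_{Bp}=1&&\forall B,\\&\textstyle\sum_pl_{ip}\lambda_{Bp}\le d_i-a^ix\le\sum_ph_{ip}\lambda_{Bp}&&\forall B,\ \forall i\text{ supported in }B.\end{aligned}$$

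The variables $y$ only certify that $\mathcal S(x)\ne\emptyset$. Replacing the minimum in $v_{Bp}$ by a maximum gives $U_r$. Part (ii) follows from Proposition 1. ■

Under Assumption 3 with $\gamma\le1/2$, a constant $r$ makes $\mathbb E[U_r-L_r]\le\varepsilon n$. Both hierarchies are then approximated by MILPs of linear size, and the gap $U_r-L_r$ can be computed for the instance at hand.

**Remark 1.** *The gap is concentrated. Changing one $\beta_j$ affects at most $\Delta^2+1$ of the sets $\mathcal Y_B$, so it changes $U_r-L_r$ by $O(r)$. By the bounded differences inequality [6], the gap exceeds its mean by $\varepsilon n$ with probability at most $\exp(-\varepsilon^2n/(Cr^2))$.* ■

**Remark 2.** *Suppose that the follower has packing constraints, and that the leader only interdicts variables subject to $q$ budget rows with nonnegative coefficients, with $|\alpha^1_j|\le1$. Taking $x_B$ as the pattern, $L_r$ becomes a multiple-choice knapsack problem. An optimal vertex of its linear relaxation is fractional on at most $q$ blocks, and setting $x_B=0$ on them loses at most $4qr$. So for fixed $r$, a decision with guaranteed value $L_r-4qr$ can be found in polynomial time.* ■

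## 5 Limits of the Hierarchy

All our lower bounds come from one family of independent set followers. It has two phases of almost equal weight that the leader values very differently. Our estimate of the difference between the phases combines symmetry with Gaussian concentration, as in work on the random field Ising model [12].

### 5.1 An Instance With Two Phases

Fix $\gamma\in(0,1)$ and $0<\nu\le1/400$. Constants in this section depend only on $\gamma$ and $\nu$.

A *link* between two disjoint sets of variables is a bipartite graph of bounded degree in which any $\nu$-fraction of one side has a neighbor in any $\nu$-fraction of the other. If the two sizes are within a factor of six, a link can be constructed in polynomial time from an explicit expander [25], by the expander mixing lemma. A set $P$ is *active* in an independent set $I$ if $|I\cap P|\ge\nu|P|$. Two linked sets cannot both be active.

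Take a complete binary tree of height $h$ with root $o$. A node $v$ of height $\ell$ has two sets $P_v$ and $Q_v$, each consisting of $m_v=\lceil2^{\gamma\ell}\rceil$ variables. Link $P_v$ to $Q_v$. For each child $w$ of $v$, link $P_v$ to $Q_w$ and $Q_v$ to $P_w$. Choose the links so that exchanging $P_v$ with $Q_v$ at all nodes is an automorphism; for the link between $P_v$ and $Q_v$, add its mirror image.

The follower chooses an independent set of maximum weight, with $\beta_j=1+\omega\xi_j$ for independent standard Gaussians $\xi_j$ and $0\le\omega\le\nu/400$. At a leaf $z$, the sets $P_z$ and $Q_z$ are single adjacent variables, to which we give $\alpha=1$ and $\alpha=-1$, respectively. All other entries of $\alpha$ are zero. A leaf is *positive* in $I$ if $P_z\subseteq I$, and *negative* if $Q_z\subseteq I$.

The set $T_v$ of variables in the subtree of $v$ has size $\Theta(2^\ell)$, and $P_v\cup Q_v$ separates it. So Assumptions 1 and 2 hold with constants independent of $h$.

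Let $F_v$ be the maximum weight of an independent set in $T_v$. Let $F_v^+$ and $F_v^-$ be the maxima over sets that avoid $Q_v$ and $P_v$, respectively.

**Definition 5.** *A node $v$ is calm if*

$$\omega\sum_{j\in P_v\cup Q_v}|\xi_j|\le\nu m_v\qquad\text{and}\qquad|F_v^+-F_v^-|\le\nu m_v.$$

*A leaf is good if all nodes on its path to the root, and all their children, are calm.*

**Lemma 4.** *With probability at least $0.92$, at least $\frac78 2^h$ leaves are good, in each of the following cases, where $c_1>0$ is a sufficiently small constant:*

*(i) $\gamma<1/2$, $0<\omega\le c_1$ and $2^{(1-2\gamma)h}\le c_1/\omega^2$;*

*(ii) $\gamma=1/2$, $0<\omega\le c_1$ and $h\le\exp(c_1/\omega^2)$;*

*(iii) $\gamma>1/2$ and $0<\omega\le c_1$;*

*(iv) $\omega=0$.*

*Proof.* If $\omega=0$, every node is calm by symmetry. Otherwise we use the fact that an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$ [6].

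The first quantity in Definition 5 has mean at most $\nu m_v/2$ and is $\omega\sqrt{2m_v}$-Lipschitz. The difference $F_v^+-F_v^-$ has mean zero by symmetry and is $2\omega\sqrt{|T_v|}$-Lipschitz. So, for some constant $c_2>0$, a node of height $\ell$ fails to be calm with probability at most $3\exp(-c_22^{(2\gamma-1)\ell}/\omega^2)$.

The goodness of a leaf involves at most two nodes of each height. It therefore fails with probability at most

$$6\sum_{\ell=0}^h\exp\big(-c_22^{(2\gamma-1)\ell}/\omega^2\big).$$

In cases (i)–(iii), this is at most $1/100$ for small $c_1$. Markov's inequality completes the proof. ■

In every independent set, one of $P_v$ and $Q_v$ is inactive. If $v$ is calm, deleting the variables of this set loses at most $2\nu m_v$. Hence

$$F_v^\pm\ge F_v-3\nu m_v\qquad\text{if }v\text{ is calm.}\tag{4}$$

Taking all of $P_v$ together with sets attaining $F_w^+$ for the children $w$, we also obtain

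$$F_v^+\ge(1-7\nu)m_v+\sum_wF_w\qquad\text{if }v\text{ and its children are calm.}\tag{5}$$

The next lemma shows that the root determines the phase of every nearly optimal solution.

**Lemma 5.** *Let $I\subseteq T_o$ be an independent set of weight at least $F_o-\lambda m_o$. If $Q_o$ is inactive, then all but $4\lambda2^h$ good leaves are positive. If $P_o$ is inactive, then all but $4\lambda2^h$ good leaves are negative.*

*Proof.* By symmetry, it suffices to prove the first claim. For each good leaf that is not positive, take the highest node $u$ on its path for which $P_u$ is inactive. Let $\mathcal U$ be the set of these nodes. Their subtrees are disjoint.

If $u\in\mathcal U$ has a parent $p$, then $P_p$ is active, so $Q_u$ and $Q_p$ are inactive. If $u=o$, then $Q_u$ is inactive by hypothesis. In both cases, the weight of $I\cap T_u$ is at most $3\nu m_u+\sum_wF_w$.

For all $u\in\mathcal U$ simultaneously, replace $I\cap T_u$ by a set attaining $F_u^+$, and delete $I\cap Q_p$ if $u$ has a parent $p$. The result is independent. The deletion loses at most $2\nu m_p\le4\nu m_u$. By (5), each $u$ therefore gains at least $(1-14\nu)m_u\ge m_u/2$.

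The total gain is at most $\lambda m_o$, so $\sum_{u\in\mathcal U}m_u\le2\lambda m_o$. A node $u$ has at most $2^{(1-\gamma)h}m_u$ leaves below it, and $m_o\le2\cdot2^{\gamma h}$. So at most $4\lambda2^h$ leaves lie below $\mathcal U$. ■

### 5.2 Necessary Levels

**Theorem 3.** *For every $\gamma\in(0,1)$ there are constants $\Delta$, $b$ and $c>0$ with the following property. For all $\varepsilon,\sigma\in(0,1]$ with $\varepsilon\sigma\le c$, there are arbitrarily large instances satisfying Assumptions 1–3 such that $\mathbb E[\eta_k-\eta^*]\ge c\,\varepsilon n$ whenever*

$$k\le\begin{cases}(c/(\varepsilon\sigma))^{2/(1-2\gamma)}&\text{if }\gamma<1/2,\\\exp\exp\big(c/(\varepsilon\sigma)^2\big)&\text{if }\gamma=1/2,\\cn&\text{if }\gamma>1/2.\end{cases}$$

*Proof.* Take the instance of Section 5.1 with $\nu=1/400$ and $\omega=\varepsilon\sigma$, and give the leader no decision. Suppose that at least $\frac782^h$ leaves are good. In particular, the root is calm.

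Let $I^+$ have maximum weight among the independent sets in which $Q_o$ is inactive. By (4), its weight is at least $F_o-3\nu m_o$. By Lemma 5, all but $12\nu2^h$ good leaves are positive in $I^+$. So the leader's value at $I^+$ is at least $2^{h-1}$.

In any heavier independent set, $Q_o$ is active and hence $P_o$ is inactive. By Lemma 5 again, all but $12\nu2^h$ good leaves are negative in such a set. It therefore differs from $I^+$ in more than $2^{h-1}$ variables. Thus $I^+$ is $k$-optimal for all $k\le2^{h-1}$.

Since $\eta_k\ge-2^h$ always holds, Lemma 4 gives

$$\mathbb E\eta_k\ge0.92\cdot2^{h-1}-0.08\cdot2^h\ge2^h/3\qquad\text{for }k\le2^{h-1}.$$

The follower's optimum is almost surely unique. The automorphism preserves the law of $\beta$ and negates $\alpha$, so $\mathbb E\eta^*=0$.

Now multiply $\alpha$ by $\varepsilon$, so that Assumption 3 holds with parameter $\sigma$. The expected gap becomes at least $\varepsilon2^h/3=\Omega(\varepsilon n)$. For $\gamma>1/2$, every $h$ is allowed in Lemma 4. For $\gamma\le1/2$, take the largest allowed $h$, and then take $2^i$ disjoint copies of the instance. Both $\eta_k$ and $\eta^*$ are additive over the copies. ■

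### 5.3 Complexity of Approximation

We use a theorem of Haviv, Regev and Ta-Shma [15]. There is a constant $\delta\in(0,1)$ for which the following problem is $\Sigma_2^p$-hard. Given a 3-CNF formula $\Psi(x,w)$ with $M$ clauses, in which each variable occurs a bounded number of times, distinguish between two cases:

- **Yes:** for some $x$, every $w$ satisfies at most $(1-\delta)M$ clauses.
- **No:** for every $x$, some $w$ satisfies all clauses.

**Theorem 4.** *For every $\gamma\in(0,1)$ there are constants $\Delta$, $b$ and $\varepsilon_0,\sigma_0>0$, and a polynomial-time map from such formulas to instances of (BP) that satisfy Assumptions 1 and 2 and have $|\alpha_j|\le1$, with the following property. Let $\beta_j=1+\sigma\xi_j$ with independent standard Gaussians $\xi_j$, where either $\sigma=0$, or $\gamma>1/2$ and $0<\sigma\le\sigma_0$. Then, with probability at least $0.9$,*

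$$\eta^*\ge\varepsilon_0n\ \text{ in the Yes case},\qquad\eta^*\le-\varepsilon_0n\ \text{ in the No case}.$$

*Proof.* By taking disjoint copies of $\Psi$, we may assume that $M$ is large. Let $\nu=\min\{1/400,\delta/30\}$ and $\omega=\sigma$. Take the tree of Section 5.1 with $h$ chosen so that $M\le m_o\le2M$.

The leader chooses the binary vector $x$, and $\alpha^1=0$. Following the standard reduction [13], add a set $\Gamma$ with one follower variable for each occurrence of a literal. Join occurrences in the same clause, and join complementary occurrences of each variable $w_i$. An occurrence of $x_i$ receives the bound row $y_j\le x_i$, and an occurrence of $\neg x_i$ receives $y_j\le1-x_i$. The largest feasible subset of $\Gamma$ then has size equal to the largest number of clauses satisfiable at $x$.

Add also a set $W$ of $\lceil(1-\delta/2)M\rceil$ mutually nonadjacent variables. Link $W$ to $\Gamma$, $W$ to $Q_o$, and $\Gamma$ to $P_o$. Put $\alpha=0$ on $W\cup\Gamma$.

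We have $|W\cup\Gamma|\le4M=O(2^{\gamma h})$, so this set can be added to the top separator. Assumptions 1 and 2 hold, and $n=\Theta(2^h)$ is polynomial in $M$.

By Lemma 4 and Markov's inequality, with probability at least $0.9$ there are at least $\frac782^h$ good leaves and $\sigma\sum_{j\in W\cup\Gamma}|\xi_j|\le\nu M$. Assume this event. By (4), $F_o^\pm\ge F_o-6\nu M$.

*Yes case.* Fix a witness $x$, and let $I$ be any optimal response. The set $W$, together with a set attaining $F_o^+$, has weight at least $F_o+(1-\delta/2-7\nu)M$. If $W$ were inactive in $I$, then $I$ would have weight at most $F_o+(1-\delta+2\nu)M$, which is smaller. So $W$ is active, and both $\Gamma$ and $Q_o$ are inactive.

We may delete $I\cap\Gamma$, losing at most $4\nu M$, and replace $I\cap T_o$ by a set attaining $F_o^+$. Since $I$ is optimal, the weight of $I\cap T_o$ is at least $F_o-10\nu m_o$. By Lemma 5, at most $(\frac18+\frac1{10})2^h$ leaves are not positive. Thus $\eta^*\ge2^{h-1}$.

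*No case.* Fix any $x$ and any optimal response $I$. A feasible subset of $\Gamma$ of size $M$, together with a set attaining $F_o^-$, has weight at least $F_o+(1-7\nu)M$. If $\Gamma$ were inactive in $I$, then $I$ would have weight at most $F_o+(1-\delta/2+4\nu)M+1$, which is smaller for large $M$. So $\Gamma$ is active, and both $W$ and $P_o$ are inactive.

Deleting $I\cap W$ and comparing with $F_o^-$ shows, as before, that $I\cap T_o$ has weight at least $F_o-10\nu m_o$. By Lemma 5, the leader's value is at most $-2^{h-1}$. Since $x$ was arbitrary, $\eta^*\le-2^{h-1}$. ■

**Remark 3.** *The value $\eta^*$ depends on $\beta$ only through the signs of $\beta z$ for $z\in\{-1,0,1\}^n$. For fixed $\sigma>0$, rounding the noise to $O(n)$ bits changes one of these signs only with exponentially small probability. Hence, in both regimes of Theorem 4, no MILP constructed in polynomial time estimates $\eta^*$ with expected error at most $\varepsilon_0n/10$, unless $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$. That inclusion would collapse the polynomial hierarchy.* ■

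## 6 Concluding Remarks

For sparse packing and covering followers with Gaussian noise in the objective, the separator exponent decides whether local optimality is an adequate substitute for global optimality. Up to exponent $1/2$, it is adequate for every leader, under both the optimistic and the pessimistic convention. Above $1/2$, the hierarchy can fail at levels linear in $n$, and the problem can remain $\Sigma_2^p$-hard to approximate.

The guarantees are additive and asymptotic, and the level needed at $\gamma=1/2$ is far too large to use directly. The instances that show this level to be necessary are separable, but we do not obtain planar ones. For the random field Ising model on the square grid, the corresponding length is singly exponential in a power of $1/\sigma$ [11]. We do not know whether a singly exponential level suffices for planar followers with an arbitrary leader. For $\gamma<1/2$, our bounds match in $\sigma$ but not in $\varepsilon$.

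Finally, Assumption 1 excludes dense follower constraints, and hence the knapsack interdiction instances tested in [23]. Extending the coupling to a fixed number of dense rows, and to non-Gaussian noise, are natural next steps.
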